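# Optimal Hölder Stability of Right Inverses and Null-Space Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-consistent reconstruction method selects one solution for each datum and thereby defines a right inverse of the forward operator. The convergence theory of null-space networks assumes that the kernel is complemented, which can fail in every Banach space not isomorphic to a Hilbert space. In this paper we determine how stable a right inverse can be without this assumption. If the data space has martingale type $p$ and the kernel has martingale cotype $q>p$, then a surjective operator has a right inverse that is Hölder continuous of order $p/q$ on bounded sets. No condition on the signal space is needed. We prove that this order cannot be improved by any method, learned or not, and we compute the optimal exponent of every Banach lattice and every UMD space. In $L^s$ with $1<s<\infty$ it equals $\min\{s/2,2/s\}$. For $s>2$ we also construct a surjection onto a Hilbert space for which no Lipschitz network has a smaller worst-case residual than the zero map.

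## 1 Introduction

We study the reconstruction of a signal $x\in X$ from data

$$y^\delta=Ax+\xi,\qquad \|\xi\|\le\delta, \tag{1.1}$$

where $A\colon X\to Y$ is a bounded linear operator between real Banach spaces. If $A$ has a kernel, a reconstruction method has to decide which solution to approximate. This decision is a right inverse, that is, a possibly non-linear map $B$ with $A(B(y))=y$. Classical methods select the solution of minimal norm. Data-driven methods learn the selection from examples.

### 1.1 Uncomplemented kernels

Null-space networks [20] learn a right inverse by adding a Lipschitz correction with values in $\ker(A)$. Haltmeier and Nguyen [9] carried this construction over to Banach spaces under the assumption that $\ker(A)$ is complemented. They also point out that the assumption can fail in $L^s$ for $s\ne2$. It is retained in the recent account [8]. The generalized networks of [14] avoid it by using variational selection operators. They are shown to be data consistent, but no stability estimate is given.

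This suggests the following question. *If the kernel is not complemented, how stable can a right inverse be, and can a learned selection be more stable than the minimum norm solution?*

A continuous right inverse requires closed range [9], so let $A$ be surjective. Then a continuous right inverse exists by the Bartle–Graves theorem [3]. It can be chosen uniformly continuous on the unit ball if the kernel is superreflexive [12]. For separable $Y$, a Lipschitz right inverse exists only if the kernel is complemented [7].

Between these extremes, the minimum norm solution is Hölder continuous of order $p/q$ on bounded sets if the norm of $X$ is $p$-uniformly smooth and $q$-uniformly convex [4]. By a recent renorming theorem [6], such an equivalent norm exists whenever $X$ has martingale type $p$ and martingale cotype $q$. Selections of almost minimal norm have been studied in approximation theory; see [1]. We are not aware of earlier work that determines the best exponent among all right inverses.

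### 1.2 Main results

- **Existence.** The order $p/q$ is attained as soon as the *data space* has martingale type $p$ and the *kernel* has martingale cotype $q>p$ (Theorem 3.3). The signal space need not have either property.
- **Optimality.** Every infinite dimensional space $X$ carries a surjection for which no right inverse, on any ball, has an order better than the ratio of the type and cotype indices of $X$ (Theorem 4.2). This determines the optimal exponent of all Banach lattices and UMD spaces (Corollary 4.3).
- **Networks and rates.** Lipschitz networks can fail to be even approximately data consistent (Theorem 4.4). The lower bounds also limit the convergence rate of every regularization method for generic data (Theorem 4.5).

### 1.3 Outline

Section 2 collects definitions and the facts we use from Banach space theory. In Section 3 we construct Hölder right inverses and apply them to null-space networks. Section 4 contains the lower bounds. We close with open questions in Section 5.

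## 2 Preliminaries

### 2.1 Stability and rates

For a map $R$ from a closed ball $D\subseteq Y$ of positive radius to $X$, we write

$$\omega_R(t)=\sup\{\|R(y)-R(y')\| : y,y'\in D,\ \|y-y'\|\le t\}.$$

Subdividing segments shows that $\omega_R(\lambda t)\le(1+\lambda)\,\omega_R(t)$. In particular, a uniformly continuous map on $D$ is bounded.

**Definition 2.1 (Regularization method).** For a family of maps $R_\delta\colon Y\to X$, put

$$\operatorname{err}(x,\delta)=\sup\{\|x-R_\delta(y^\delta)\| : \|y^\delta-Ax\|\le\delta\}.$$

As in [9], the family is a regularization method on $\mathbb M\subseteq X$ if $\operatorname{err}(x,\delta)\to0$ as $\delta\to0$ for every $x\in\mathbb M$.

### 2.2 Type and cotype

**Definition 2.2 (Martingale type and cotype).** A Banach space $E$ has martingale type $p\in[1,2]$, respectively martingale cotype $q\in[2,\infty)$, if there is a constant $C$ such that all finite $E$-valued martingale difference sequences $(D_s)$ satisfy

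$$\mathbb E\Big\|\sum_sD_s\Big\|^p\le C\sum_s\mathbb E\|D_s\|^p,\qquad\text{respectively}\qquad\sum_s\mathbb E\|D_s\|^q\le C\,\mathbb E\Big\|\sum_sD_s\Big\|^q.$$

Type and cotype are defined by the same inequalities, restricted to $D_s=\varepsilon_sx_s$ with fixed vectors $x_s$ and independent random signs $\varepsilon_s$. We write $p_E$ for the supremum of the types of $E$, and $q_E\in[2,\infty]$ for the infimum of its cotypes.

We use the following known results.

- **(F1)** If $E$ has martingale type $p$ and $1<r<\infty$, then $\|\sum_sD_s\|_{L^r}\le C\,\|(\sum_s\|D_s\|^p)^{1/p}\|_{L^r}$ [11, 19].
- **(F2)** If $E$ has martingale cotype $q$, then $E$ is reflexive and $E^*$ has martingale type $q'=q/(q-1)$. Martingale type passes to quotients, and martingale cotype passes to subspaces [19].
- **(F3)** Let $E$ be a UMD space, or a Banach lattice with $p_E>1$. Then $1<p_E\le q_E<\infty$, and $E$ has martingale type $p$ and martingale cotype $q$ for all $p<p_E$ and $q>q_E$ [11, 15]. For $1<s<\infty$, the space $L^s(0,1)$ has the indices $\min\{s,2\}$ and $\max\{s,2\}$, and they are attained as martingale type and cotype.
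- **(F4)** An infinite dimensional space $E$ contains 2-isomorphic copies of $\ell^{p_E}_N$ and $\ell^{q_E}_N$ for every $N$ (Maurey–Pisier [16]).

On $\mathbb R^N$ we use the normalized norms $|w|_r=(N^{-1}\sum_i|w_i|^r)^{1/r}$ and the inner product that belongs to $|\cdot|_2$.

## 3 Hölder continuous right inverses

In Sections 3.1 and 3.2, the operator $A$ is surjective, $Y$ has martingale type $p$, and $K=\ker(A)$ has martingale cotype $q>p$. We set $\theta=p/q$.

By the open mapping theorem there are $\gamma>0$ and an odd map $\sigma\colon Y\to X$ with

$$A\sigma(y)=y,\qquad\|\sigma(y)\|\le\gamma\|y\|.$$

No continuity of $\sigma$ is assumed. The letter $C$ denotes constants that depend only on $p$, $q$, $\gamma$ and the constants of $Y$ and $K$ in Definition 2.2.

We will correct $\sigma$ by elements of the kernel. By duality, the only obstruction is a divergence-free flow with values in $K^*$, and we estimate such flows by running a random walk along them. The use of reversible Markov chains follows Ball's work on Lipschitz extension [2]. The dyadic comparison in Proposition 3.2 is modelled on estimates for the three space problem [5].

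### 3.1 Random walks and flows

The first lemma uses the forward–backward martingale decomposition of Lyons and Zheng, which was brought to Banach space geometry in [18].

**Lemma 3.1 (Sums of short jumps).** *Let $(Z_s)$ be a stationary reversible Markov chain on a finite set with transition matrix $(P_{ij})$. Let $y_i\in Y$, $n\in\mathbb N$ and $\rho>0$ satisfy $\sum_jP_{ij}\|y_j-y_i\|^p\le\rho^p/n$ for every $i$. Put $\Delta_s=y_{Z_s}-y_{Z_{s-1}}$ and $H_s=\Delta_s\mathbf 1_{\{\|\Delta_s\|\le\rho\}}$. Then*

$$\Big\|\sum_{s=1}^n\|H_s\|^p\Big\|_{L^q}\le C\rho^p\qquad\text{and}\qquad\Big\|\sum_{s=1}^nH_s\Big\|_{L^q}\le C\rho.$$

*Proof.* The variables $\chi_s=\|H_s\|^p/\rho^p$ take values in $[0,1]$ and have conditional mean at most $1/n$ given $Z_0,\dots,Z_{s-1}$. Since $e^\chi\le1+2\chi$ on $[0,1]$, successive conditioning gives

$$\mathbb E\exp\Big(\sum_{s=1}^n\chi_s\Big)\le(1+2/n)^n\le e^2.$$

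This proves the first estimate.

For the second, let $h_{ij}=(y_j-y_i)\mathbf 1_{\{\|y_j-y_i\|\le\rho\}}$ and $\beta_i=\sum_jP_{ij}h_{ij}$. Jensen's inequality gives $\|\beta_i\|^p\le\rho^p/n$. The variables $D_s=H_s-\beta_{Z_{s-1}}$ are martingale differences, and

$$\Big(\sum_s\|D_s\|^p\Big)^{1/p}\le\Big(\sum_s\|H_s\|^p\Big)^{1/p}+\rho.$$

Hence (F1) and the first estimate yield $\|\sum_sD_s\|_{L^q}\le C\rho$.

Now put $D_s'=-H_s-\beta_{Z_s}$. Because $h_{ji}=-h_{ij}$, the sum $\sum_sD_s'$ is obtained from $\sum_sD_s$ by reversing the path $(Z_0,\dots,Z_n)$. By reversibility the two sums have the same law. The identity

$$2\sum_sH_s=\sum_sD_s-\sum_sD_s'+\beta_{Z_0}-\beta_{Z_n}$$

completes the proof. ∎

**Proposition 3.2 (Flow estimate).** *Let $y_1,\dots,y_m\in Y$ be distinct points of norm at most $1/2$, and put*

$$d_{ij}=\|y_j-y_i\|,\qquad c_{ij}=\sigma(y_j)-\sigma(y_i)-\sigma(y_j-y_i)\in K.$$

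*Suppose that $F_{ij}\in K^*$ satisfy $F_{ji}=-F_{ij}$ and $\sum_jF_{ij}=0$ for all $i$. Then*

$$\sum_{i,j}\langle F_{ij},c_{ij}\rangle\le C\sum_{i,j}\|F_{ij}\|\,d_{ij}^\theta .$$

*Proof.* We may assume that the sum on the right equals one.

*Step 1: The random walk.* If $F_{ij}\ne0$, set

$$w_{ij}=\|F_{ij}\|\,d_{ij}^{\theta-p},\qquad f_{ij}=F_{ij}/w_{ij}.$$

Otherwise set both quantities to zero. Since $p-\theta=p/q'$, we have $\|f_{ij}\|^{q'}\le d_{ij}^p$.

The numbers $\pi_i=\sum_jw_{ij}d_{ij}^p$ sum to one. Indices with $\pi_i=0$ carry no flow, and we discard them. Choose $T=2^L$, $L\in\mathbb N$, with $T\ge\max_i\sum_jw_{ij}/\pi_i$. Define a stochastic matrix by $P_{ij}=w_{ij}/(T\pi_i)$ for $j\ne i$, with the remaining mass on the diagonal. It is reversible with respect to $\pi$, and for every $i$,

$$\sum_jP_{ij}d_{ij}^p=\frac1T,\qquad\sum_jP_{ij}f_{ij}=0. \tag{3.1}$$

Let $Z_0,\dots,Z_T$ be the stationary chain. Put $\Delta_s=y_{Z_s}-y_{Z_{s-1}}$ and $g_s=f_{Z_{s-1}Z_s}$. The reversed chain has the same transition matrix, and $f$ is antisymmetric. Therefore (3.1) gives both

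$$\mathbb E[g_s\mid Z_0,\dots,Z_{s-1}]=0\qquad\text{and}\qquad\mathbb E[g_s\mid Z_s,\dots,Z_T]=0. \tag{3.2}$$

*Step 2: Lifting pieces of the path.* For $0\le k\le L$, let $\tau_k=2^k/T$ and $\rho_k=\tau_k^{1/p}$. For an interval $I=\{a+1,\dots,b\}\subseteq\{1,\dots,T\}$ of length $2^k$, define

$$S_I=\sum_{s\in I,\ \|\Delta_s\|\le\rho_k}\Delta_s,\qquad\ell_I=\sigma(S_I)+\sum_{s\in I,\ \|\Delta_s\|>\rho_k}\sigma(\Delta_s).$$

Thus the short jumps are lifted together, and the long jumps are lifted one at a time. We have $A\ell_I=y_{Z_b}-y_{Z_a}$, and hence

$$c_I:=\sigma(y_{Z_b})-\sigma(y_{Z_a})-\ell_I\in K.$$

Let $G_I=\sum_{s\in I}g_s$. By (F2), (3.1) and (3.2),

$$\|G_I\|_{L^{q'}}\le C\tau_k^{1/q'}. \tag{3.3}$$

By stationarity, the number

$$\varphi_k=\tau_k^{-1}\,\mathbb E\langle G_I,c_I\rangle$$

does not depend on the position of $I$.

If $I=\{s\}$, then $\ell_I=\sigma(\Delta_s)$, whether the jump is short or long. Consequently,

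$$\varphi_0=T\sum_{i,j}\pi_iP_{ij}\langle f_{ij},c_{ij}\rangle=\sum_{i,j}\langle F_{ij},c_{ij}\rangle,$$

which is the quantity to be estimated. If $k=L$, then $\rho_L=1$ and all jumps are short. In this case $S_I=y_{Z_T}-y_{Z_0}$ and $\|c_I\|\le2\gamma$, so (3.3) gives $|\varphi_L|\le C$.

*Step 3: Comparing consecutive scales.* Let $k\ge1$, and split $I$ into its first half $I'$ and its second half $I''$. The defect $e=c_I-c_{I'}-c_{I''}\in K$ equals

$$e=\sigma(S_{I'})+\sigma(S_{I''})-\sigma(S_I)+\sum_{s\in I,\ \rho_{k-1}<\|\Delta_s\|\le\rho_k}\sigma(\Delta_s).$$

Every jump in the last sum satisfies $\|\Delta_s\|^p>\rho_k^p/2$, and hence $\|\Delta_s\|\le2\rho_k^{1-p}\|\Delta_s\|^p$. By (3.1), Lemma 3.1 applies with $(n,\rho)=(2^k,\rho_k)$ and with $(n,\rho)=(2^{k-1},\rho_{k-1})$. It gives

$$\|e\|_{L^q}\le C\rho_k. \tag{3.4}$$

The variable $c_{I'}$ depends only on the path up to the midpoint of $I$, and $c_{I''}$ depends only on the path from the midpoint on. The two identities in (3.2) therefore imply

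$$\mathbb E\langle G_{I''},c_{I'}\rangle=0=\mathbb E\langle G_{I'},c_{I''}\rangle.$$

It follows that $\varphi_k-\varphi_{k-1}=\tau_k^{-1}\,\mathbb E\langle G_I,e\rangle$. Hölder's inequality, (3.3) and (3.4) yield

$$|\varphi_k-\varphi_{k-1}|\le C\tau_k^{-1+1/q'+1/p}=C\,2^{-(L-k)(1/p-1/q)}.$$

Since $p<q$, the sum of these bounds over $k$ is bounded independently of $L$. Hence $\varphi_0\le C$. ∎

### 3.2 Existence

**Theorem 3.3 (Hölder right inverses).** *Let $A\colon X\to Y$ be a bounded linear surjection between Banach spaces. Suppose that $Y$ has martingale type $p$ and that $\ker(A)$ has martingale cotype $q>p$. Then $A$ has a positively homogeneous right inverse $B$ such that*

$$\forall y,y'\in Y\colon\quad\|B(y)-B(y')\|\le C\max\{\|y\|,\|y'\|\}^{1-p/q}\,\|y-y'\|^{p/q}.$$

*Proof.* We first treat finitely many points $y_1=0,y_2,\dots,y_m$ as in Proposition 3.2. Consider the space of antisymmetric $K$-valued arrays $(u_{ij})$ with norm $\max_{i\ne j}\|u_{ij}\|/d_{ij}^\theta$. Under the pairing $\sum_{i,j}\langle F_{ij},u_{ij}\rangle$, its dual is the space of antisymmetric $K^*$-valued arrays with norm $\sum_{i,j}\|F_{ij}\|d_{ij}^\theta$.

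An array $F$ annihilates all arrays of the form $(k_j-k_i)$ with $k_i\in K$ exactly when $\sum_jF_{ij}=0$ for every $i$. By the Hahn–Banach theorem and Proposition 3.2, there are $k_i\in K$ with

$$\|c_{ij}+k_j-k_i\|\le Cd_{ij}^\theta.$$

Subtracting $k_1$ from all $k_i$, we may assume that $k_1=0$. The points $x_i=\sigma(y_i)+k_i$ satisfy $Ax_i=y_i$ and

$$x_j-x_i=(c_{ij}+k_j-k_i)+\sigma(y_j-y_i).$$

As $d_{ij}\le1$, we get $\|x_j-x_i\|\le Cd_{ij}^\theta$. Since $x_1=0$, we also get $\|k_i\|\le C$.

Next let $D$ be the closed ball of radius $1/2$ around $0$ in $Y$. By (F2) and Tychonoff's theorem, the set of all maps $k\colon D\to K$ with $k(0)=0$ and $\sup_y\|k(y)\|\le C$ is compact for pointwise weak convergence. For each pair $y,y'\in D$, the condition

$$\|\sigma(y)+k(y)-\sigma(y')-k(y')\|\le C\|y-y'\|^\theta$$

defines a closed subset. By the first part, any finitely many of these subsets have a common point. Hence all of them do. This gives a $\theta$-Hölder right inverse $B_0$ on $D$ with $B_0(0)=0$.

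Finally, put $B(0)=0$ and $B(y)=2\|y\|\,B_0\big(y/(2\|y\|)\big)$ for $y\ne0$. If $0<\|y'\|\le\|y\|$, the two arguments of $B_0$ have distance at most $\|y-y'\|/\|y\|$. Thus

$$\|B(y)-B(y')\|\le C\|y\|^{1-\theta}\|y-y'\|^\theta+C\|y-y'\|,$$

and this also holds for $y'=0$. The claim follows from $\|y-y'\|\le2\|y\|$. ∎

**Remark 3.4 (Comparison with minimum norm solutions).** The estimate obtained from [4, 6] requires both properties on all of $X$, while Theorem 3.3 requires one on a quotient and the other on a subspace. For example, let $X=L^r(L^s)$ with $1<r<2<s<\infty$, and let $Y$ be a Hilbert space. The known estimate has order $r/s$, whereas Theorem 3.3 gives order $2/s$. The constant $C$ does not depend on any dimension.

**Remark 3.5 (The case $p=q=2$).** By (F1), martingale type 2 implies martingale type $p$ for all $p<2$. So if $Y$ has martingale type 2 and $\ker(A)$ has martingale cotype 2, every order below one is attained.

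Order one can fail. There is a space $X$, not isomorphic to a Hilbert space, with a subspace $K$ such that $K$ and $X/K$ are isomorphic to $\ell^2$ [5]. Then $K$ is not complemented, so the quotient map has no Lipschitz right inverse [7]. The hypothesis $p<q$ therefore cannot be dropped.

### 3.3 Null-space networks without a complement

We now allow $A$ to have non-closed range. Let $Q\colon X\to X/\ker(A)$ be the quotient map.

**Corollary 3.6 (Regularizing null-space networks).** *Suppose that $X/\ker(A)$ has martingale type $p$ and that $\ker(A)$ has martingale cotype $q>p$. Let $B$ be the right inverse of $Q$ from Theorem 3.3. For any Lipschitz map $\Psi\colon X/\ker(A)\to\ker(A)$, put $\Phi=(B+\Psi)\circ Q$. Then the following hold.*

*(a) $A\circ\Phi=A$, and the class $\mathbb M=\Phi(X)$ contains exactly one solution of $Ax=y$ for each $y\in\operatorname{ran}(A)$.*

*(b) Let $x\in\mathbb M$. Suppose that $\|Q(R_\delta(y^\delta)-x)\|\le\eta(\delta)$ whenever $\|y^\delta-Ax\|\le\delta$, where $\eta(\delta)\to0$. Then the family $(\Phi\circ R_\delta)$ has error $O(\eta(\delta)^{p/q})$ at $x$.*

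*Proof.* We have $Q\circ\Phi=Q$, and $\Phi(x)$ depends only on $Qx$. This gives (a) and shows that $\Phi(x)=x$ on $\mathbb M$. Item (b) follows because $B+\Psi$ is $p/q$-Hölder on bounded sets. ∎

## 4 Lower bounds

In this section we show that the exponent $p/q$ cannot be improved. Nothing is assumed about how a right inverse is obtained, or about how close it is to the minimum norm solution.

**Definition 4.1 (Rough operators).** Let $\theta\in[0,1]$. A bounded linear surjection $A\colon X\to Y$ is $\theta$-rough if every right inverse $B$ defined on any closed ball of $Y$ satisfies $\liminf_{t\to0}\omega_B(t)/t^\theta>0$.

For $\theta=0$ this says that no right inverse is uniformly continuous on any ball.

### 4.1 Arbitrary signal spaces

Put $\theta_X=p_X/q_X$ if $p_X>1$, and $\theta_X=0$ if $p_X=1$.

The same ratio governs the approximation and extension of Hölder maps between Lebesgue spaces; see [3, Chapter 2] and [18]. Averaging over the edges of a cube goes back to Enflo. The second case below rests on the classical fact that the unit ball of $c_0$ does not embed uniformly into $\ell^1$; compare [3, 12].

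**Theorem 4.2 (Existence of rough operators).** *Every infinite dimensional Banach space $X$ has a closed subspace $K$ such that the quotient map $A\colon X\to X/K$ is $\theta_X$-rough.*

*Proof.* Write $p=p_X$ and $q=q_X$. We use Mazur's construction. For a finite dimensional $E\subseteq X$ and $\kappa>1$, there is a closed subspace $X'$ of finite codimension with $\|e\|\le\kappa\|e+x\|$ for all $e\in E$ and $x\in X'$. The space $X'$ has the same indices as $X$, so (F4) applies to it.

Iterating with factors $\kappa$ whose product is at most 2, we obtain subspaces $E_1,E_2,\dots$, each 2-isomorphic to a prescribed space $\ell^p_N$ or $\ell^q_N$. On their closed span $Z$, the coordinate projections $\Pi_n\colon Z\to E_n$ have norm at most 4.

*Case 1: $p>1$.* For every pair $(m,N)\in\mathbb N^2$ we reserve two of these subspaces. We write them as the ranges of linear maps $U_{m,N},V_{m,N}\colon\mathbb R^N\to X$ with

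$$|w|_p\le\|U_{m,N}w\|\le2|w|_p,\qquad|w|_q\le\|V_{m,N}w\|\le2|w|_q.$$

Let $K$ be the closed span of all vectors $mU_{m,N}w-V_{m,N}w$.

Let $B$ be a right inverse on the closed ball with center $y_0$ and radius $2r$. If $B$ is not uniformly continuous, there is nothing to prove. Otherwise there is $M$ with $\|B(y)-B(y_0)\|\le M$ on the ball. Fix $m\ge8M/r$, let $N$ be arbitrary, and drop the indices of $U$ and $V$.

Write the components of $z\in Z$ in the two reserved subspaces as $mUa(z)$ and $Vb(z)$. The linear maps $a,b\colon Z\to\mathbb R^N$ satisfy

$$|a(z)|_p\le\frac4m\|z\|,\qquad|b(z)|_q\le4\|z\|,\qquad a+b=0\ \text{ on }K. \tag{4.1}$$

For $\varepsilon\in\{-1,1\}^N$, the point $y_\varepsilon=y_0+rAV\varepsilon$ lies in the ball. The vector $z_\varepsilon=B(y_\varepsilon)-B(y_0)$ belongs to $rV\varepsilon+K\subseteq Z$. Hence $a(z_\varepsilon)+b(z_\varepsilon)=r\varepsilon$, and

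$$|b(z_\varepsilon)-r\varepsilon|_1\le|a(z_\varepsilon)|_p\le4M/m\le r/2.$$

Let $\varepsilon^i$ denote $\varepsilon$ with its $i$-th sign changed. By the last estimate, the average of $|b_i(z_\varepsilon)-b_i(z_{\varepsilon^i})|$ over all $\varepsilon$ and $i$ is at least $2r-r/2-r/2=r$. By (4.1), some pair $(\varepsilon,i)$ therefore satisfies

$$\|B(y_\varepsilon)-B(y_{\varepsilon^i})\|\ge\frac r4\,N^{-1/q}.$$

On the other hand, $AV=mAU$ implies

$$\|y_\varepsilon-y_{\varepsilon^i}\|\le rm\,\|U(\varepsilon-\varepsilon^i)\|\le4rm\,N^{-1/p}.$$

For $0<t\le4rm$, choose $N=\lceil(4rm/t)^p\rceil\le2(4rm/t)^p$. We obtain

$$\omega_B(t)\ge\frac r8\Big(\frac t{4rm}\Big)^{p/q}.$$

*Case 2: $p=1$.* Choose $E_n$ to be 2-isomorphic to $\ell^1_{2^n}$. Mapping the basis vectors to the $2^n$ sign vectors gives $T_n\colon E_n\to\ell^\infty_n$ with $\|T_n\|\le1$, such that each $w$ has a preimage of norm at most $2\|w\|_\infty$. Let $K$ be the closed span of the kernels of all $T_n$. Then $T_n\Pi_n$ vanishes on $K$, and $J_n(T_nx)=Ax$ defines a linear map $J_n\colon\ell^\infty_n\to X/K$ of norm at most 2.

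We use 3-regular expander graphs [10]. These have arbitrarily large vertex number $n$, and there is a constant $C_0$ with the following property. For every map from the vertices to $\ell^1$, the average distance over all pairs is at most $C_0$ times the average distance over the edges.

Put $k=\lfloor\frac12\log_2n\rfloor$ and $d(u,v)=\min\{1,\operatorname{dist}(u,v)/k\}$. A ball of radius $k$ in the graph has at most $3\sqrt n$ vertices, so the average of $d$ is at least $1/2$ for large $n$. The vectors $w_u=(d(u,v))_v$ lie in the unit ball of $\ell^\infty_n$ and satisfy $\|w_u-w_v\|_\infty=d(u,v)$.

Let $B$ be a right inverse on the closed ball with center $y_0$ and radius $2r$. Set

$$z_u=\Pi_n\big(B(y_0+rJ_nw_u)-B(y_0)\big).$$

This is defined because the difference lies in $E_n+K$, and we have $T_nz_u=rw_u$. Hence $\|z_u-z_v\|\ge r\,d(u,v)$ for all pairs, while $\|z_u-z_v\|\le4\,\omega_B(2r/k)$ on the edges. The expander inequality gives $r/2\le8C_0\,\omega_B(2r/k)$. Since $k$ is arbitrarily large, $B$ is not uniformly continuous. ∎

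Let $h(X)$ be the supremum of all $\theta\in[0,1]$ such that every bounded linear surjection from $X$ onto a Banach space has a right inverse that is $\theta$-Hölder on the unit ball. Order zero means bounded.

**Corollary 4.3 (The optimal exponent).** *If $X$ is an infinite dimensional Banach lattice or UMD space, then $h(X)=\theta_X$. Moreover, the order $p/q$ in Theorem 3.3 is optimal for all $1<p\le2\le q<\infty$ with $p<q$.*

*Proof.* Theorem 4.2 gives $h(X)\le\theta_X$. If $p_X>1$, the converse follows from Theorem 3.3 together with (F2) and (F3). For the last claim, apply Theorem 4.2 to $X=\ell^p\oplus\ell^q$, whose quotients have martingale type $p$ and whose subspaces have martingale cotype $q$. ∎

**Example 4.4 (Common signal spaces).** For $1<r,s<\infty$ we obtain the following values.

| Signal space $X$ | $h(X)$ |
|---|---|
| $\ell^s$, $L^s$, Sobolev spaces $W^{k,s}(\mathbb R^d)$ | $\min\{s/2,\,2/s\}$ |
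| $L^r(L^s)$, Besov spaces $B^k_{r,s}(\mathbb R^d)$ | $\min\{2,r,s\}/\max\{2,r,s\}$ |
| $\ell^1$, $L^1$, $L^\infty$, $BV$ | $0$ |

The last row follows directly from Theorem 4.2, since these spaces contain $\ell^1$. In $L^s$ the minimum norm solution attains the stated order [4]. Thus, in the worst case over operators, no learned selection improves on its order of stability.

### 4.2 Approximate data consistency

One might hope to regain Lipschitz continuity by tolerating a residual, or by working with a Hilbert data space. The next result shows that this fails even if we do both.

**Theorem 4.5 (Failure of Lipschitz networks).** *For $2<q<\infty$ there is a bounded linear surjection $A\colon L^q(0,1)\to\ell^2$ with the following property. Let $D\subseteq\ell^2$ be a closed ball of radius $\rho$, let $0\le\eta<1$, and let $R\colon D\to L^q(0,1)$ be continuous with $\|AR(y)-y\|\le\eta\rho$ on $D$. Then*

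$$\omega_R(t)\ge\frac{(1-\eta)\rho}{2}\Big(\frac t{4\rho}\Big)^{2/q}\qquad\text{for }0<t\le2\rho.$$

*In particular, $A$ is $2/q$-rough, and every Lipschitz map $R\colon\ell^2\to L^q(0,1)$ satisfies*

$$\sup_{\|y\|\le1}\|AR(y)-y\|\ge1.$$

*Proof.* By Kashin's theorem [13], there are $c>0$ and orthogonal $N\times N$ matrices $O_N$ with $|w|_1+|O_N^\top w|_1\ge c|w|_2$ for all $N$ and all $w\in\mathbb R^N$. By duality, every $w\in\mathbb R^N$ can be written as

$$w=u+O_Nv\qquad\text{with }|u|_\infty,|v|_\infty\le|w|_2/c. \tag{4.2}$$

On $(0,1)$, choose mutually independent random signs $\varepsilon_N$ and random indices $j_N$, where $j_N$ is uniform on $\{1,\dots,2N\}$. For $x\in L^q$, define $x^N=(u^N,v^N)\in\mathbb R^N\times\mathbb R^N$ by

$$x^N_j=\mathbb E[\varepsilon_Nx\mid j_N=j].$$

Jensen's inequality gives $|x^N_j|\le(2N)^{1/q}\|x\|_{L^q}$, and Bessel's inequality gives $\sum_N|x^N|_2^2\le\|x\|_{L^2}^2$. Hence

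$$Ax=(u^N+O_Nv^N)_{N\in\mathbb N}$$

defines a bounded operator into the Hilbert sum of the spaces $(\mathbb R^N,|\cdot|_2)$, which we identify with $\ell^2$.

To see that $A$ is onto, decompose each block of a given $y$ according to (4.2), and call the resulting pair $z^N\in\mathbb R^{2N}$. By Khintchine's inequality, the series $x=\sum_N\varepsilon_Nz^N_{j_N}$ converges in $L^q$. It satisfies $x^N=z^N$ for all $N$, so $Ax=y$.

Let $y_0$ be the center of $D$. Fix $N$, and let $\zeta$ be uniformly distributed on the sphere $|\zeta|_2=\rho$ in the $N$-th block. Write $R(y_0+\zeta)^N=(u(\zeta),v(\zeta))$. Since $\mathbb E\zeta=0$, the residual bound gives

$$\mathbb E\langle u(\zeta),\zeta\rangle+\mathbb E\langle v(\zeta),O_N^\top\zeta\rangle=\mathbb E\langle AR(y_0+\zeta),\zeta\rangle\ge(1-\eta)\rho^2.$$

One of the two terms on the left is at least $(1-\eta)\rho^2/2$. We treat the first; the second is handled in the same way in the coordinates $O_N^\top\zeta$.

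There is an index $i$ with $\mathbb E[\zeta_iu_i(\zeta)]\ge(1-\eta)\rho^2/2$. Let $\zeta'$ be $\zeta$ with its $i$-th sign changed. It has the same law as $\zeta$, and $|\zeta-\zeta'|_2=2|\zeta_i|/\sqrt N$. Using $\mathbb E\zeta_i^2=\rho^2$, we obtain

$$\begin{aligned}(1-\eta)\rho^2&\le\mathbb E\big[\zeta_i\,(u_i(\zeta)-u_i(\zeta'))\big]\\&\le(2N)^{1/q}\,\mathbb E\big[|\zeta_i|(1+|\zeta_i|/\rho)\big]\,\omega_R(2\rho/\sqrt N)\\&\le2\rho\,(2N)^{1/q}\,\omega_R(2\rho/\sqrt N).\end{aligned}$$

The choice $N=\lceil(2\rho/t)^2\rceil$ gives $2\rho/\sqrt N\le t$ and $2N\le(4\rho/t)^2$, which proves the estimate. The case $\eta=0$ shows that $A$ is $2/q$-rough. The claim about Lipschitz maps follows because $2/q<1$. ∎

The zero map has worst-case residual exactly one on the unit ball. So for this operator no Lipschitz network does better, whatever its architecture or Lipschitz constant. Yet Theorem 3.3 provides an exact right inverse of order $2/q$.

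### 4.3 Convergence rates

So far the bounds concern uniform estimates on a ball. We now pass to rates for individual signals, where the constants may depend on the signal and the method may depend on the noise level.

**Theorem 4.6 (Generic lower bound on rates).** *Let $A$ be $\theta$-rough, let $R_\delta\colon Y\to X$ be arbitrary maps, and let $\psi$ be a positive function with $\psi(\delta)=o(\delta^\theta)$ as $\delta\to0$. Then the set*

$$\{Ax : x\in X,\ \operatorname{err}(x,\delta)=O(\psi(\delta))\text{ as }\delta\to0\}$$

*is meagre in $Y$.*

*Proof.* The set is the union of the sets $A(\mathbb M_n)$, where

$$\mathbb M_n=\{x\in X : \operatorname{err}(x,\delta)\le n\psi(\delta)\text{ for all }\delta\le1/n\}.$$

Let $x,x'\in\mathbb M_n$ with $\|Ax-Ax'\|\le\delta\le1/n$. Comparing both signals with $R_\delta(Ax)$ gives $\|x-x'\|\le2n\psi(\delta)$. Thus $A$ is injective on $\mathbb M_n$, and its inverse there is uniformly continuous.

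This inverse extends by continuity to a right inverse $B$ on the closure of $A(\mathbb M_n)$. If the closure contained a ball, then on this ball we would have $\omega_B(t)\le2n\psi(2t)=o(t^\theta)$ for small $t$. This contradicts roughness. Hence each $A(\mathbb M_n)$ is nowhere dense. ∎

By Baire's theorem, no regularization method for a $\theta$-rough operator attains such a rate $\psi$ on a signal class that explains all data. For surjective operators on $L^s$, the best rate that can be guaranteed on such a class is therefore exactly $\delta^{\min\{s/2,2/s\}}$, although the range is closed.

The exceptional set can be dense. Messerschmidt [17] constructs a continuous right inverse that is pointwise Lipschitz on a dense set, and taking it as $R_\delta$ gives the rate $O(\delta)$ there.

## 5 Conclusion and outlook

In Banach spaces, non-uniqueness alone can reduce the stability of reconstruction. We have bounded this loss in terms of the martingale type of the data space and the martingale cotype of the kernel. We have also shown that, in the worst case, no choice of right inverse or regularization method avoids it. A general theory of null-space networks without complemented kernels therefore has to admit layers that are only Hölder continuous.

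Several questions remain open. The right inverse in Theorem 3.3 is obtained by duality and compactness, and a computable version would be useful. We have not determined the best modulus of continuity for $p=q=2$, nor $h(X)$ for spaces with $p_X>1$ whose martingale indices differ from $p_X$ and $q_X$. Finally, our lower bounds use specially constructed operators, and it would be interesting to know which imaging operators exhibit the same loss.
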